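\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\e}{{\rm e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\alphab}{{\pmb\alpha}}

\begin{document}

\begin{center}
{\Large\bf The Hypoexponential Identity with Unspecified Weights:\\[1mm]
Counterexamples and an Arithmetic Dichotomy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent copies of a non-negative random variable $X$ that has a density and satisfies Cram\'er's condition, and let $1=\mu_1>\cdots>\mu_n>0$. Yanev (2020) proved that $X$ is exponential if the density of $\sum\mu_jX_j$ is the linear combination, with Lagrange weights, of the densities of the summands. We study how far the assumption on the weights can be relaxed. For every $n\ge3$ and all $\mu_j$ it cannot be dropped: other weights give an $(n-2)$-parameter family of non-exponential solutions. Whether the characterization survives a small error in the weights depends on the arithmetic of the coefficients. For $n=3$ it survives if and only if $\log\mu_3/\log\mu_2$ is not an integer. For every $n\ge3$ it survives for $\mu_j=1/j$ and for almost all coefficients, but fails for $\mu_j=q^{j-1}$.
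\end{abstract}

\section{Introduction and Main Results}

A sum of independent exponential random variables with distinct rates has a {\it hypoexponential distribution}. Its density has an unusual property: it is a linear combination of the densities of the summands. We ask to what extent this property singles out the exponential law.

Denote by $\mathcal C$ the class of non-negative random variables that have a density and satisfy Cram\'er's condition, that is, $\E[\e^{tX}]<\infty$ for some $t>0$. Let $X_1,\ldots,X_n$ be independent copies of $X\in\mathcal C$, with density $f$ and Laplace transform $\varphi$. Fix a vector $\mu$ of distinct positive coefficients, ordered and scaled so that
\[
1=\mu_1>\mu_2>\cdots>\mu_n>0 .
\]
For a vector of weights $w\in\mathbb R^n$, consider the relation
\begin{equation}\label{id}
S_n:=\mu_1X_1+\cdots+\mu_nX_n\quad\mbox{has density}\quad
\sum_{j=1}^n\frac{w_j}{\mu_j}f\Big(\frac{x}{\mu_j}\Big),
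\end{equation}
or, equivalently,
\begin{equation}\label{LT}
\prod_{j=1}^n\varphi(\mu_jt)=\sum_{j=1}^nw_j\varphi(\mu_jt),\qquad t\ge0 .
\end{equation}
By partial fractions, exponential variables satisfy (\ref{id}) with the {\it Lagrange weights}
\[
\ell_j=\prod_{i\ne j}\frac{\mu_j}{\mu_j-\mu_i},\qquad j=1,\ldots,n .
\]

Yanev~\cite{Y20} proved the converse: if $X\in\mathcal C$ satisfies (\ref{id}) with $w=\ell$, then $X$ is exponential. The case $\mu=(1,1/2)$ is due to Arnold and Villase\~nor~\cite{AV13}. Coefficients of both signs were treated, under a non-degeneracy condition, by Rastegar and Roitershtein~\cite{RR25}, and a case with repeated coefficients by Yanev~\cite{Y22}. All these results prescribe the weights exactly. Closest to our subject is the remark in~\cite{RR25} that the Laplace distribution satisfies (\ref{id}) with the Lagrange weights of $(\mu_1^2,\ldots,\mu_n^2)$. That distribution is two-sided, so it leaves the following questions open in the class $\mathcal C$.

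{\it Does the characterization hold when the weights are not specified? If not, does it hold when they are known to be close to the Lagrange weights?}

Call $w$ {\it admissible} if some $X\in\mathcal C$ satisfies (\ref{id}). Such an $X$ is unique up to scale, and it is exponential only for $w=\ell$ (Lemma~\ref{unique}). Comparison of total masses and of means shows that admissible vectors lie in the affine space
\[
H=\Big\{w\in\mathbb R^n:\ \sum_jw_j=1,\quad \sum_jw_j\mu_j=\sum_j\mu_j\Big\}
\]
of dimension $n-2$. For $n=2$ we have $H=\{\ell\}$, so the weights need not be specified. This never happens for larger $n$.

\begin{theorem}\label{T1}
Let $n\ge3$ and let $\mu$ be arbitrary. For every $w$ in the $(n-2)$-dimensional simplex $\{w\in H: w_2,\ldots,w_n\le0\}$, relation (\ref{id}) has a non-exponential solution $X\in\mathcal C$. Different points of the simplex give different scale families.
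\end{theorem}

For example, there is $X\in\mathcal C$ for which
\[
X_1+\tfrac12X_2+\tfrac13X_3\quad\mbox{has density}\quad \tfrac52f(x)-2f(2x)-\tfrac32f(3x),
\]
whereas the exponential law gives $3f(x)-6f(2x)+3f(3x)$.

Since $\ell_3>0$, the simplex lies at a positive distance from $\ell$, and the second question remains. We call $\mu$
\begin{itemize}
\item {\it rigid}, if some neighborhood of $\ell$ contains no admissible vector other than $\ell$;
\item {\it flexible}, if every $w\in H$ sufficiently close to $\ell$ is admissible.
\end{itemize}
For rigid $\mu$, the hypothesis $w=\ell$ in Yanev's theorem can be weakened to $|w-\ell|<\varepsilon$ for some $\varepsilon=\varepsilon(\mu)>0$. Equivalently (Lemma~\ref{unique}), ${\rm Exp}(1)$ is isolated, in the weak topology, among the laws of mean one in $\mathcal C$ that satisfy (\ref{id}) with some weights. For flexible $\mu$ and $n\ge3$, it is a limit of non-exponential solutions.

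\begin{theorem}\label{T2}
Let $n\ge3$ and $\mu_j=q^{j-1}$ with $0<q<1$. Then $\mu$ is flexible. Moreover, there are weights arbitrarily close to $\ell$ for which (\ref{id}) has a non-exponential solution $X\in\mathcal C$ with $\E[X^k]=k!$ for $k=1,\ldots,n-2$.
\end{theorem}

The number $n-2$ is best possible: for any $\mu$ and $w$, a solution in $\mathcal C$ with $\E[X^k]=k!$ for $k\le n-1$ is exponential (Lemma~\ref{unique}). Our main result answers the second question completely for three summands.

\begin{theorem}\label{T3}
Let $n=3$ and $\theta=\log\mu_3/\log\mu_2$. If $\theta$ is an integer, then $\mu$ is flexible. Otherwise $\mu$ is rigid.
\end{theorem}

Thus the characterization by means of $X_1+X_2/2+X_3/c$, where $c>2$ is real, tolerates a small error in the weights exactly when $c\notin\{4,8,16,\ldots\}$. Rigidity is typical for any number of summands.

\begin{theorem}\label{T4}
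Let $n\ge3$. Suppose that, for some odd index $r\ge3$, the number $\log\mu_r$ is not a rational linear combination of the numbers $\log\mu_j$, $j\ne r$. Then $\mu$ is rigid. In particular, Lebesgue almost every $\mu$ is rigid.
\end{theorem}

When $\mu_j=1/j$, let $r$ be the largest prime not exceeding $n$. It is odd, and by Bertrand's postulate it divides no other $j\le n$. We obtain the following strengthening of the first corollary in~\cite{Y20}.

\begin{corollary}
For every $n\ge3$ there is $\varepsilon_n>0$ with the following property. Suppose that $X\in\mathcal C$ and
\[
X_1+\frac12X_2+\cdots+\frac1nX_n\quad\mbox{has density}\quad\sum_{j=1}^nw_j\,jf(jx),
\]
where $\big|w_j-(-1)^{j-1}\binom nj\big|<\varepsilon_n$ for all $j$. Then $X$ is exponential.
\end{corollary}

By Theorem~\ref{T1}, the restriction on the $w_j$ cannot be omitted.

The examples are fixed points of smoothing transformations~\cite{DL83}. Once (\ref{id}) is brought to that form, we use standard arguments of R\"osler~\cite{R92} and Liu~\cite{L01}. Rigidity is caused by non-real zeros of the exponential sum $\sum\ell_j\mu_j^s$. The use of zeros of such sums in characterization problems goes back to Linnik; see~\cite[Chapter 2]{KLR73}.

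Section~\ref{aux} collects the lemmas, Section~\ref{proofs} proves the four theorems, and Section~\ref{end} comments on their assumptions.

\section{Auxiliaries}\label{aux}

For complex $s$ and $t$, put
\[
D_w(s)=\sum_{j=1}^nw_j\mu_j^s,\quad D=D_\ell,\quad
\Delta(s)=D(s)-\sum_{j=1}^n\mu_j^s,\quad \Pi_j(t)=\prod_{i\ne j}(1+\mu_it).
\]
We write $\alphab=(\alpha_1,\ldots,\alpha_n)$ for a multi-index and $|\alphab|$ for the sum of its entries. The letter $C$ denotes constants that may change from line to line.

\begin{lemma}\label{basic}
{\rm (i)} $(-1)^{j-1}\ell_j>0$ for all $j$, and $\ell_1>1$.

{\rm (ii)} $\Delta(k)>0$ for all integers $k\ge2$, and $\Delta(k)\to\ell_1-1$ as $k\to\infty$.

{\rm (iii)} The real zeros of $D$ are $-1,\ldots,-(n-1)$. They are simple, and $D>0$ on $(-1,\infty)$.
\end{lemma}

\begin{proof}
Claim (i) follows from the formula for $\ell_j$. Expand the identity $\prod_j(1+\mu_jt)^{-1}=\sum_j\ell_j(1+\mu_jt)^{-1}$ at zero and at infinity (compare~\cite[Lemma 2]{Y20}). The first expansion gives $D(k)=\sum_{|\alphab|=k}\prod_i\mu_i^{\alpha_i}$, and (ii) follows. The second gives $D(-k)=0$ for $1\le k\le n-1$. By Rolle's theorem, an exponential sum with $n$ terms has at most $n-1$ real zeros, counted with multiplicity. Since $D(s)\to\ell_1$ as $s\to+\infty$, we obtain (iii).
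\end{proof}

\begin{lemma}\label{unique}
{\rm (i)} If $X\in\mathcal C$ satisfies (\ref{id}), then its first $n-1$ moments determine $w$.

{\rm (ii)} For admissible $w$, the solution $X\in\mathcal C$ is unique in law up to scale.

{\rm (iii)} Let $X^{(m)}\in\mathcal C$ be solutions of mean one with weights $w^{(m)}$. Then $w^{(m)}\to\ell$ if and only if $X^{(m)}$ converges in law to ${\rm Exp}(1)$.
\end{lemma}

\begin{proof}
Relation (\ref{id}) gives $\E[S_n^k]=D_w(k)\E[X^k]$. For $0\le k\le n-1$ this is a Vandermonde system for $w$, which proves (i). With $a_k=\E[X^k]/k!$, the same relation reads
\begin{equation}\label{rec}
\Big(D_w(k)-\sum_j\mu_j^k\Big)a_k=\sum_{|\alphab|=k,\ \max\alpha_i<k}\ \prod_{i=1}^n\mu_i^{\alpha_i}a_{\alpha_i},\qquad k\ge2 .
\end{equation}
The right-hand side is positive, hence so is the coefficient of $a_k$. Thus $w$ and $a_1$ determine all the moments, and Cram\'er's condition gives (ii).

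If $w^{(m)}\to\ell$, then (\ref{rec}) shows by induction that the $k$th moment of $X^{(m)}$ tends to $k!$, and the method of moments applies. For the converse, evaluate (\ref{LT}) at distinct positive points $t_1,\ldots,t_n$. This is a linear system for $w^{(m)}$ whose limiting matrix $\big((1+\mu_jt_i)^{-1}\big)$ is of Cauchy type, hence invertible.
\end{proof}

The next lemma supplies all our examples.

\begin{lemma}\label{construct}
Let $w\in H$. Suppose that there is a random variable $W$ with values in $(0,1]$ such that $\E[W^{-\gamma}]<\infty$ for some $\gamma>0$ and
\[
\E[W^s]=1/D_w(s),\qquad s\ge0 .
\]
Then $w$ is admissible.
\end{lemma}

\begin{proof}
We solve the equation
\begin{equation}\label{fix}
X\stackrel d=W(\mu_1X_1+\cdots+\mu_nX_n),
\end{equation}
where $W$ is independent of the $X_j$. Put $U=W\sum\mu_j$ and $V=W^2\sum\mu_j^2$. Since $w\in H$, we have $\E[U]=1$. Since $V<U$, we have $\E[V]<1$.

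{\it Existence.} If $(X_j,X_j')$ are independent copies of a square integrable pair with equal means, then
\[
\E\Big[\Big(W\sum_j\mu_j(X_j-X_j')\Big)^2\Big]=\E[V]\,\E[(X_1-X_1')^2].
\]
So the right-hand side of (\ref{fix}) defines a contraction, in the quadratic Wasserstein metric, on the laws with mean one and finite variance. Its iterates, started from the constant $1$, converge to a non-negative solution $X$ of mean one.

{\it Cram\'er's condition.} The function $t\mapsto\E\exp\{t(U-1)+Kt^2(V-1)\}$ has, at $t=0$, value $1$, derivative $0$, and second derivative ${\rm Var}\,U-2K(1-\E[V])$. For a large $K$, it is therefore at most $1$ on some interval $|t|\le t_0$. Since $W\mu_j\le1$, induction shows that the moment generating function of every iterate is at most $\e^{t+Kt^2}$ on this interval. The bound passes to $X$.

{\it Density.} The variable $X$ is not constant. Otherwise $U=1$, and $D_w(s)=(\sum\mu_j)^s$ would be unbounded on $[0,\infty)$. Hence $\chi(t)=|\E[\e^{itX}]|$ is less than $1$ for small $t>0$. By (\ref{fix}),
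\begin{equation}\label{chi}
\chi(t)\le\E[\chi(Wt)\chi(\mu_2Wt)] .
\end{equation}
This rules out a least positive $t$ with $\chi(t)=1$, so $\chi<1$ on $(0,\infty)$. It also shows that $L=\limsup_{t\to\infty}\chi(t)$ satisfies $L\le L^2$.

Suppose that $L=1$. For $\chi(1)<\rho<1$, let $(t_1,t_2)$ be the component of $\{\chi<\rho\}$ that contains $1$. Then $t_2<\infty$, and $t_1\to0$ as $\rho\to1$. Inequality (\ref{chi}) at $t_2$ gives
\[
\rho\le\rho^2+(1-\rho^2)\Prob(\mu_2W<t_1).
\]
Thus $\rho/(1+\rho)\le\Prob(\mu_2W<t_1)$, which fails as $\rho\to1$. Therefore $L=0$.

Let $\chi^*(t)=\sup_{x\ge t}\chi(x)$ and $Y=\mu_2W$. Choose $\eta$ with $\eta\E[Y^{-\gamma}]=1/2$, and $T$ with $\chi^*(T)\le\eta$. By (\ref{chi}),
\[
\chi^*(t)\le\eta\E[\chi^*(Yt)]+\Prob(Yt<T)\le\eta\E[\chi^*(Yt)]+Ct^{-\gamma}.
\]
Iteration gives $\chi^*(t)\le\eta^k+2Ct^{-\gamma}$ for every $k$, so $\chi(t)=O(t^{-\gamma})$. Applying (\ref{fix}) $k$ times, we represent $X$ as a combination of $n^k$ independent copies of $X$, with positive random coefficients independent of these copies. If $\gamma n^k>1$, its conditional characteristic function given the coefficients is integrable. Hence $X$ has a density.

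{\it The identity.} Let $\mathcal L$ denote the law of a variable. The signed measure $\sum_jw_j\mathcal L(\mu_jW)$ on $[0,1]$ has moments $D_w(k)\E[W^k]=1$, so it is the unit mass at $1$. With $\Phi(t)=\prod_j\varphi(\mu_jt)$, equation (\ref{fix}) says that $\varphi(t)=\E[\Phi(Wt)]$. Therefore $\sum_jw_j\varphi(\mu_jt)=\Phi(t)$, which is (\ref{LT}).
\end{proof}

We call a function {\it elementary} if it is a finite sum of the form
\[
F(s)=1+\sum_ib_i(1-q_i^s),\qquad b_i\ge0,\quad 0<q_i<1 .
\]
With $b=\sum b_i$, we have $1/F(s)=\sum_{k\ge0}(1+b)^{-k-1}\big(\sum_ib_iq_i^s\big)^k$. This series converges for $s\ge-\gamma$ if $\gamma>0$ is small, and it equals $\E[W^s]$ for a discrete variable $W\in(0,1]$. By multiplying independent variables, we see that Lemma~\ref{construct} applies whenever $w\in H$ and $D_w$ is a finite product of elementary functions.

The remaining lemmas concern rigidity. The first two of them allow us to divide by $D$ without any information on the location of its complex zeros.

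\begin{lemma}\label{divide}
For $\sigma\in\mathbb R$ and $\delta>0$ there is a constant $C$ such that
\[
|F(s_0)|^2\le C\iint_{|s-s_0|<\delta}|D(s)F(s)|^2
\]
whenever $\re s_0\ge\sigma$ and $F$ is holomorphic in $|s-s_0|<\delta$. The integral is with respect to area.
\end{lemma}

\begin{proof}
We have $D(s_0+z)=\ell_1+\sum_{j\ge2}\ell_jc_j\mu_j^z$, where $(c_j)$ lies in the compact set $|c_j|\le\mu_j^\sigma$. No function of this form vanishes identically. So each is bounded away from zero on some circle $|z|=\rho<\delta/2$, and the same circle serves for all nearby $(c_j)$. By compactness there is $c>0$ such that, for every $s_0$, we have $|D|\ge c$ on one such circle around $s_0$. The maximum principle gives $|F(s_0)|\le c^{-1}|D(s_1)F(s_1)|$ at some point $s_1$ of that circle. Now apply the mean value inequality to $|DF|^2$ on the disc $|s-s_1|<\delta/2$.
\end{proof}

\begin{lemma}\label{decay}
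Let $K\ge1$, $R\ge4K^2$ and $0<\gamma\le1$. Suppose that $y$ is a continuous complex function on $[\mu_nR,\infty)$ with
\begin{equation}\label{ineq}
\Big|\sum_j\ell_jy(\mu_jt)\Big|\le K|t|^{-1/2}\sum_j|y(\mu_jt)|+K|t|^{-\gamma}
\end{equation}
for $t\ge R$. Then $\hat y(s)=\int_R^\infty y(t)t^{-s-1}dt$ converges for large $\re s$. If $\hat y$ extends holomorphically to $\re s>-\gamma$, then for every $\sigma>-\gamma$
\begin{equation}\label{bound}
\|y\|_\sigma:=\Big(\int_R^\infty|y(t)|^2t^{-2\sigma-1}dt\Big)^{1/2}\le C\big(1+\|y\|_{L^2[\mu_nR,R]}\big),
\end{equation}
where $C$ depends only on $\mu,K,R,\gamma,\sigma$.
\end{lemma}

\begin{proof}
Put $N=1+\|y\|_{L^2[\mu_nR,R]}$ and $y_T=y\mathbf 1_{[R,T)}$. Since $Kt^{-1/2}\le1/2$ and $\ell_1>1$, inequality (\ref{ineq}) implies
\begin{equation}\label{forward}
|y(t)|\le C_0\Big(1+\sum_{j\ge2}|y(\mu_jt)|\Big).
\end{equation}
Hence $\|y_T\|_\tau\le C_0n\mu_2^\tau\|y_T\|_\tau+CN$ for $\tau>0$ and finite $T$. Choose $\tau$ with $C_0n\mu_2^\tau\le1/2$ and let $T\to\infty$. This proves (\ref{bound}) for $\sigma=\tau$, and with it the convergence of $\hat y$ for $\re s>\tau$.

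It now suffices to show that (\ref{bound}) for an exponent $\tau$ implies (\ref{bound}) for every $\sigma>\max(\tau-1/2,-\gamma)$. Fix $\tau'$ strictly between this maximum and $\sigma$. The function $z(t)=\sum_j\ell_jy_\infty(\mu_jt)$ vanishes for $t<R$, and by (\ref{ineq})
\[
\|z\|_{\tau'}\le C\big(N+\|y\|_{\tau'+1/2}\big)\le CN .
\]
So $\hat z$ is holomorphic in $\re s>\tau'$, and by Plancherel's theorem its $L^2$ norms on the vertical lines of this half-plane are at most $CN$. The equality $\hat z=D\hat y$ holds for large $\re s$, hence in the whole half-plane. Apply Lemma~\ref{divide} to $\hat y$ with $\delta=\sigma-\tau'$, and integrate along a vertical line. We obtain
\[
\sup_{x\ge\sigma}\int_{-\infty}^\infty|\hat y(x+i\xi)|^2d\xi\le CN^2 .
\]
Now $\hat y$ is the Laplace transform of $x\mapsto y_\infty(\e^x)$. The Paley--Wiener theorem for a half-plane and the uniqueness of Laplace transforms give $\|y\|_\sigma\le CN$.
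\end{proof}

Next we linearize (\ref{LT}) at the exponential law. The essential point is the decay in (ii), which comes from the positivity of the approximating Laplace transforms.

\begin{lemma}\label{linear}
Suppose that $\mu$ is not rigid. Then there are a non-zero vector $u\in\mathbb R^n$ and a meromorphic function $v$ on $\mathbb C$ such that
\begin{equation}\label{lin}
\sum_{j=1}^n\Big(\ell_j-\frac1{\Pi_j(t)}\Big)v(\mu_jt)=-\sum_{j=1}^n\frac{u_j}{1+\mu_jt},
\end{equation}
and the following hold.

{\rm (i)} $v$ has no poles on $[0,\infty)$, and $v(t)=O(t^2)$ as $t\to0$.

{\rm (ii)} $\int_1^\infty|v(t)|t^{-\sigma-1}dt<\infty$ for every $\sigma>-1$.

{\rm (iii)} The poles of $v$ have bounded orders. Each has the form $p\mu_2^{-k_2}\cdots\mu_n^{-k_n}$, with integers $k_j\ge0$ and with $p$ in a fixed finite set.

{\rm (iv)} $v$ grows at most polynomially at infinity in every closed sector with vertex $0$ that contains only finitely many poles.

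{\rm (v)} $v$ has infinitely many poles.
\end{lemma}

\begin{proof}
Take admissible vectors $w^{(m)}=\ell+\varepsilon_mu^{(m)}$ with $|u^{(m)}|=1$ and $0<\varepsilon_m\to0$. We may assume that $u^{(m)}\to u$. Then $u\ne0$ and $\sum u_j=0$. Let $\varphi_m$ be the Laplace transform of the solution with mean one, and put
\[
\varphi_0(t)=(1+t)^{-1},\qquad v_m=(\varphi_m-\varphi_0)/\varepsilon_m .
\]
By Lemma~\ref{unique}, $\varphi_m\to\varphi_0$ locally uniformly on $[0,\infty)$.

{\it Step 1: convergence near zero.} Consider the Banach algebra of power series with absolutely summable coefficients, and its closed ideal $\mathcal A$ of series divisible by $t^2$. For $(w,\rho,y)\in\mathbb C^n\times\mathbb C\times\mathcal A$, set $\phi=1-\rho t+y$. Let $\mathcal F(w,\rho,y)\in\mathcal A$ be the series $\sum_jw_j\phi(\mu_jt)-\prod_j\phi(\mu_jt)$ with its terms of degrees $0$ and $1$ deleted. This is a continuous polynomial map that vanishes at $(\ell,0,0)$. Its derivative in $y$ at that point multiplies the coefficient of $t^k$ by $\Delta(k)$, so it is invertible by Lemma~\ref{basic}(ii).

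The implicit function theorem gives a holomorphic solution $y_{w,\rho}$ of $\mathcal F=0$. Fix a small $\rho>0$ and put $\phi_w(t)=1-t+y_{w,\rho}(t/\rho)$. For $w$ near $\ell$, this is a holomorphic function of $w$ with values in the bounded holomorphic functions on $|t|<\rho$. The coefficients of $(-t)^k$ in $\phi_w$ satisfy (\ref{rec}). Hence $\phi_\ell=\varphi_0$, and $\phi_{w^{(m)}}=\varphi_m$ on $[0,\rho)$ for large $m$. It follows that $v_m$ converges uniformly on $[0,\rho)$ to the derivative $v$ of $\phi_w$ at $\ell$ in the direction $u$. This function is holomorphic in $|t|<\rho$ and is $O(t^2)$.

{\it Step 2: continuation.} Subtracting the equations (\ref{LT}) for $\varphi_m$ and $\varphi_0$, we get
\begin{equation}\label{diff}
\sum_j\big(\ell_j-b_{j,m}(t)\big)v_m(\mu_jt)=-\sum_ju_j^{(m)}\varphi_m(\mu_jt),
\end{equation}
where $b_{j,m}(t)=\prod_{i<j}\varphi_0(\mu_it)\prod_{i>j}\varphi_m(\mu_it)$. For $t\ge0$, the coefficient of $v_m(t)$ is at least $\ell_1-1>0$. So uniform convergence of $v_m$ on $[0,x]$ implies uniform convergence on $[0,x/\mu_2]$. Thus $v_m$ converges locally uniformly on $[0,\infty)$, and the limit satisfies (\ref{lin}).

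Solving (\ref{lin}) for $v(t)$ continues $v$ meromorphically from a disc of radius $x$ to one of radius $x/\mu_2$, and so to $\mathbb C$. Let $P$ consist of the zeros of $\ell_1\Pi_1-1$ and the points $-1/\mu_j$. This finite set does not meet $[0,\infty)$. For $t\notin P$, the order of a pole at $t$ is at most the largest of the orders at $\mu_2t,\ldots,\mu_nt$. This proves (i) and (iii). On $[0,\infty)$ the continuation agrees with $\lim v_m$, since both satisfy (\ref{lin}).

By (\ref{lin}), the function $v$ satisfies (\ref{ineq}) with $\gamma=1$, and hence (\ref{forward}), for all complex $t$ of large modulus at which the terms are finite. Iteration of (\ref{forward}) proves (iv), including the case where the sector is the whole plane.

{\it Step 3: decay.} Fix $\gamma\in(1/2,1)$. We claim that
\begin{equation}\label{unif}
\varphi_m(t)\le Ct^{-\gamma},\qquad t>0,
\end{equation}
for all large $m$, with $C$ independent of $m$. Let $3c=\inf_{\sigma\ge-\gamma}D(\sigma)$, which is positive by Lemma~\ref{basic}. For $\kappa>0$ put $\omega(t)=t^\gamma\exp(-\kappa\log^2t)$. If $m$ is large and $\kappa$ is small, then for all $t\ge1$
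\[
\sum_jw_j^{(m)}\frac{\omega(t/\mu_j)}{\omega(t)}
=\sum_jw_j^{(m)}\mu_j^{-\gamma+2\kappa\log t}\,\e^{-\kappa\log^2\mu_j}\ge2c .
\]
Choose $T\ge1$ with $\varphi_0(\mu_2T)<c$. For large $m$ and $t\ge T$ we have $\prod_j\varphi_m(\mu_jt)\le c\varphi_m(t)$. Integrate (\ref{LT}) against $\omega(t)\,dt/t$, and rescale the variable in each term on the right. The contributions of $(0,T)$ are bounded uniformly in $m$ and $\kappa$, so
\[
2c\int_T^\infty\varphi_m(t)\omega(t)\frac{dt}t\le c\int_T^\infty\varphi_m(t)\omega(t)\frac{dt}t+C .
\]
The integrals are finite. Letting $\kappa\downarrow0$, we get $\int_0^\infty\varphi_m(t)t^{\gamma-1}dt\le C$. Since $\varphi_m$ decreases, (\ref{unif}) follows.

By (\ref{diff}) and (\ref{unif}), the functions $v_m$ satisfy (\ref{ineq}) with constants $K$ and $R$ independent of $m$. Each $v_m$ is $O(t^{-\gamma})$, so $\hat v_m$ is holomorphic in $\re s>-\gamma$. The $v_m$ are uniformly bounded on $[\mu_nR,R]$. Lemma~\ref{decay} and Fatou's lemma give $\|v\|_\sigma<\infty$ for $\sigma>-\gamma$. Since $\gamma$ can be taken arbitrarily close to $1$, the Cauchy--Schwarz inequality yields (ii).

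{\it Step 4: poles.} If $v$ had finitely many poles, it would be rational by (iv). By (ii) it would have an expansion $\sum_{k\ge1}c_kt^{-k}$ at infinity. The left-hand side of (\ref{lin}) would then equal
\[
\sum_{k\ge1}c_kD(-k)t^{-k}+O(t^{-n})=O(t^{-n}).
\]
This forces $\sum_ju_j\mu_j^{-k}=0$ for $1\le k\le n-1$. The same holds for $k=0$, so $u=0$, a contradiction.
\end{proof}

The last lemma shows where the integers in Theorem~\ref{T3} come from.

\begin{lemma}\label{zero}
Let $\mu=(1,a,b)$ with $b=a^\theta$, where $\theta>1$ is not an integer. Then $D$ has a non-real zero $s_0$ with $\re s_0>-1$, and $\Delta(s_0+k)\ne0$ for all integers $k\ge2$.
\end{lemma}

\begin{proof}
Put $z=(s+1)\log(1/a)$ and $\beta=\ell_3/(b\ell_1)>0$. Since $D(-1)=0$,
\[
D(s)/\ell_1=1-(1+\beta)\e^{-z}+\beta\e^{-\theta z}.
\]
So $D(s)=0$ if and only if $\e^z=h(z)$, where $h(z)=1+\beta-\beta\e^{-(\theta-1)z}$. For $\re z\ge0$ we have $\re h(z)\ge1$ and $|h(z)|\le1+2\beta$. With the principal logarithm, $z\mapsto2\pi i+\log h(z)$ therefore maps the rectangle
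\[
0\le\re z\le\log(1+2\beta),\qquad|\operatorname{Im}z-2\pi|\le\pi/2
\]
into itself. By Brouwer's theorem it has a fixed point $z$. If $\re z=0$, then $|h(z)|=1$, so $h(z)=1$ and $z=2\pi i$. This gives $\e^{-2\pi i(\theta-1)}=1$, which is excluded. Hence $\re z>0$, and we have found $s_0$.

The formulas for the Lagrange weights give
\[
\Delta(s+k)=(a+b-ab)\big(\ell_1+r_2\ell_2a^s+r_3\ell_3b^s\big),
\]
where
\[
r_2=a^{k-2}\,\frac{a-b+ab}{a+b-ab},\qquad r_3=b^{k-2}\,\frac{b-a+ab}{a+b-ab}.
\]
For $k\ge2$ we have $|r_3|<r_2<1$. If $D(s_0)=\Delta(s_0+k)=0$, then solving these two linear equations yields
\[
\ell_2a^{s_0}=-\ell_1\frac{1-r_3}{r_2-r_3}<0,\qquad
\ell_3b^{s_0}=\ell_1\frac{1-r_2}{r_2-r_3}>0 .
\]
Thus $a^{s_0}$ and $b^{s_0}$ are positive, and $D(\re s_0)=D(s_0)=0$. This contradicts Lemma~\ref{basic}(iii).
\end{proof}

\section{Proofs of the Theorems}\label{proofs}

The proofs follow two schemes.
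\begin{itemize}
\item To show that $w\in H$ is admissible, we factor $D_w$ into elementary functions and apply Lemma~\ref{construct}.
\item To show that $\mu$ is rigid, we prove that no function has all the properties listed in Lemma~\ref{linear}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{T1}]
Write $b_j=-w_j$ for $j\ge2$. The set in the theorem is described by
\[
b_j\ge0,\qquad w_1=1+\sum_{j\ge2}b_j,\qquad\sum_{j\ge2}b_j(1-\mu_j)=\sum_{j\ge2}\mu_j ,
\]
so it is a simplex of dimension $n-2$. On it, $D_w(s)=1+\sum_{j\ge2}b_j(1-\mu_j^s)$ is elementary, and $w$ is admissible. Since $\ell_3>0$, we have $w\ne\ell$. Relation (\ref{id}) is invariant under rescaling of $X$, so the remaining claims follow from Lemma~\ref{unique}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Here $D_w(s)=Q_w(q^s)$, where $Q_w(z)=\sum_jw_jz^{j-1}$. The polynomial $Q_\ell$ has the simple zeros $q^{-1},\ldots,q^{-(n-1)}$. For $w\in H$ near $\ell$, the polynomial $Q_w$ therefore has real zeros $z_1,\ldots,z_{n-1}>1$. Since $Q_w(1)=1$,
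\[
D_w(s)=\prod_{k=1}^{n-1}\Big(1+\frac{1-q^s}{z_k-1}\Big).
\]
The factors are elementary, so $\mu$ is flexible.

Choose a real vector $u\ne0$ with $\sum_ju_j\mu_j^k=0$ for $0\le k\le n-2$, and take $w=\ell+\varepsilon u$ with small $\varepsilon\ne0$. Then $w\in H$ is admissible, and its solution of mean one is not exponential. Since $D_w(k)=D(k)$ for $k\le n-2$, the recursion (\ref{rec}) gives $a_k=1$ for these $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Write $\mu=(1,a,b)$, so that $b=a^\theta$.

{\it Let $\theta$ be an integer.} Then $D_w(s)=Q_w(a^s)$ with $Q_w(z)=w_1+w_2z+w_3z^\theta$, and $1/a$ is a simple zero of $Q_\ell$. For $w\in H$ near $\ell$ we have $w_3>0$, and $Q_w$ has a real zero $z_0>1$. Dividing by $z_0-z$ and using $Q_w(1)=1$, we find
\[
Q_w(z)=\Big(1+\frac{1-z}{z_0-1}\Big)\Big(1+(z_0-1)w_3\sum_{k=1}^{\theta-1}z_0^{\theta-1-k}(1-z^k)\Big).
\]
At $z=a^s$ both factors are elementary. Hence $\mu$ is flexible.

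{\it Let $\theta$ be a non-integer.} Suppose that $\mu$ is not rigid, take $v$ from Lemma~\ref{linear}, and put $g(t)=(1+t)^2v(t)$. Let $\sum_{k\ge2}g_kt^k$ be its Taylor series. Since $\ell_j\Pi_j(-1/\mu_j)=1$, we have
\[
\frac{\ell_j\Pi_j(t)-1}{1+\mu_jt}=\ell_j-1+ab\,\ell_j\mu_j^{-2}t .
\]
Multiplication of (\ref{lin}) by $\prod_i(1+\mu_it)$ therefore gives
\[
\sum_{j=1}^3\big(\ell_j-1+ab\,\ell_j\mu_j^{-2}t\big)g(\mu_jt)=-\sum_{j=1}^3u_j\Pi_j(t).
\]
The right-hand side has degree at most two, so
\begin{equation}\label{first}
\Delta(k)g_k+ab\,D(k-3)g_{k-1}=0,\qquad k\ge3 .
\end{equation}
In particular $g_2\ne0$, because $v$ does not vanish identically. Define
\[
A(s)=\prod_{k=1}^\infty\frac{\ell_1\,\Delta(s+k)}{(\ell_1-1)\,D(s+k-3)},\qquad
\lambda=\frac{ab\,\ell_1}{\ell_1-1}.
\]
The $k$th factor is $1+O(a^{\re s+k})$ when $\re s+k$ is large. So $A$ is meromorphic on $\mathbb C$, and it is holomorphic and bounded on $\re s\ge M-1$ for some integer $M\ge3$. By Lemma~\ref{basic}, $A(k)$ is finite and positive for integers $k\ge2$. The solution of (\ref{first}) is
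\[
g_k=c\,(-\lambda)^kA(k),\qquad k\ge2,\quad\mbox{with }c\ne0 .
\]

Let $s_0$ be as in Lemma~\ref{zero}. At $s=s_0+2$ the denominator of the first factor of $A$ vanishes, and none of the numerators does. Thus $A$ has a non-real pole in $\re s>1$.

We now show that this is impossible, using the contour integral behind Ramanujan's master theorem~\cite[Chapter XI]{H40}. Put $G(t)=g(t)-\sum_{k=2}^{M-1}g_kt^k$. For $M-1<\sigma<M$ and $0<t<1/\lambda$, moving the line of integration to the right shows that
\[
G(t)=-\frac c{2\pi i}\int_{\sigma-i\infty}^{\sigma+i\infty}\frac{\pi A(s)}{\sin\pi s}(\lambda t)^s\,ds .
\]
Both sides are real-analytic on $(0,\infty)$, so the equality holds for all $t>0$. By Mellin inversion, for $M-1<\re s<M$,
\[
-\frac{c\pi\lambda^sA(s)}{\sin\pi s}
=\int_0^1G(t)t^{-s-1}dt+\int_1^\infty g(t)t^{-s-1}dt-\sum_{k=2}^{M-1}\frac{g_k}{s-k}.
\]
The first integral is holomorphic in $\re s<M$. The second is holomorphic in $\re s>1$ by Lemma~\ref{linear}(ii). Hence $A$ has no non-real pole in $\re s>1$. This contradiction proves that $\mu$ is rigid.
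\end{proof}

For $n>3$ the recursion for the Taylor coefficients is no longer of first order. We work with the poles of $v$ instead.

\medskip
\begin{proof}[Proof of Theorem \ref{T4}]
Suppose that $\mu$ is not rigid, and take $v$ from Lemma~\ref{linear}.

{\it Step 1: a bound at the poles.} The poles of $v$ lie on finitely many rays. Let $\vartheta\in(0,2\pi)$ be the least argument of a ray that carries infinitely many poles, and let $d\ge1$ be the largest order that occurs infinitely often on this ray. Choose $K\ge1$ and $R\ge4K^2$ so that $v$ satisfies (\ref{ineq}) with $\gamma=1$ for $|t|\ge R$, wherever the terms are finite. Enlarge $R$ so that, in $|t|\ge\mu_nR/2$, there are no poles with $0\le\arg t<\vartheta$ and no poles of order greater than $d$ with $\arg t=\vartheta$. Define
\[
c(x)=\lim_{z\to0}z^d\,v(x\e^{i\vartheta+z})\quad\mbox{for }x>R,\qquad c(x)=0\quad\mbox{for }0<x\le R .
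\]
The support of $c$ is discrete and infinite.

For $0<\eta<\vartheta$, put $y_\eta(x)=v(x\e^{i(\vartheta-\eta)})$. By Lemma~\ref{linear}(iv) and Cauchy's theorem, for large $\re s$ the function $\e^{-is(\vartheta-\eta)}\hat y_\eta(s)$ differs from $\int_R^\infty v(t)t^{-s-1}dt$ by an integral over an arc of $|t|=R$. The integral over the arc is entire in $s$. So $\hat y_\eta$ extends holomorphically to $\re s>-1$, by Lemma~\ref{linear}(ii). For $\sigma>-1$ and small $\eta$, Lemma~\ref{decay} gives
\[
\|y_\eta\|_\sigma\le C\big(1+\|y_\eta\|_{L^2[\mu_nR,R]}\big)\le C\eta^{1/2-d},
\]
with $C$ independent of $\eta$. On the other hand, for fixed $x>R$, integration over $[x\e^{-\eta},x\e^{\eta}]$ alone gives
\[
\|y_\eta\|_\sigma^2\ge\big(|c(x)|^2+o(1)\big)\,x^{-2\sigma}\,2\eta\,(2\eta^2)^{-d},\qquad\eta\downarrow0 .
\]
Comparing the two estimates, we obtain
\begin{equation}\label{cb}
|c(x)|\le C_\sigma x^\sigma\quad\mbox{for all }x,
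\end{equation}
for every $\sigma>-1$. Steps 2 and 3 extend (\ref{cb}) to every real $\sigma$.

{\it Step 2: a generating function.} Multiply (\ref{lin}) by $\prod_i(1+1/(\mu_it))$. The coefficient of $v(\mu_jt)$ becomes a polynomial in $1/t$ with constant term $\ell_j$. Comparison of the terms of order $d$ at $t=x\e^{i\vartheta}$ gives constants $\beta_{jk}$ such that
\begin{equation}\label{crec}
\sum_{j=1}^n\Big(\ell_j+\sum_{k=1}^n\beta_{jk}x^{-k}\Big)c(\mu_jx)=0,\qquad x>R/\mu_n .
\end{equation}

Let $\Gamma$ be the multiplicative group generated by the $\mu_j$. By Lemma~\ref{linear}(iii), some coset of $\Gamma$ contains infinitely many points of the support of $c$. Redefine $c$ to be zero outside this coset; this preserves (\ref{cb}) and (\ref{crec}). By the assumption on $\mu_r$, there is an integer-valued function $\nu$ on the coset with
\[
\nu(x/\mu_r)=\nu(x)+1,\qquad\nu(x/\mu_j)=\nu(x)\quad\mbox{for }j\ne r .
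\]
By Lemma~\ref{linear}(iii), after adding a constant to $\nu$, we have $0\le\nu(x)\le C\log x$ on the support of $c$. Also, the support has $O(\log^{n-1}T)$ points below $T$. Therefore
\[
B(s,\zeta)=\sum_xc(x)\,x^{-s}\zeta^{\nu(x)}
\]
converges absolutely and locally uniformly on $\{\re s>-1,\ |\zeta|\le1\}$, and on $\{\re s>C\log\rho,\ |\zeta|<\rho\}$ for each $\rho>1$.

Multiply the left-hand side of (\ref{crec}) by $x^{-s}\zeta^{\nu(x)}$ and sum over the coset. Only finitely many $x$ give a non-zero result. We get
\begin{equation}\label{Beq}
\big(D(s)+(\zeta-1)\ell_r\mu_r^s\big)B(s,\zeta)=G_0(s,\zeta)+\sum_{k=1}^nG_k(s,\zeta)B(s+k,\zeta),
\end{equation}
where each $G_k$ is a finite linear combination of terms $x^{-s}\zeta^m$ with $x\ge1$ and integer $m\ge0$. The first factor on the left equals $\ell_r\mu_r^s(\zeta-Z(s))$, where
\[
Z(s)=1-\frac{D(s)}{\ell_r\mu_r^s}.
\]

{\it Step 3: $B$ is entire.} Equation (\ref{Beq}) continues $B$ meromorphically to $\mathbb C^2$. Its polar set lies in the locally finite union of the curves
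\[
\Sigma_k=\{(s,\zeta):\zeta=Z(s+k)\},\qquad k=0,1,2,\ldots
\]
Each curve is the graph of an entire function, hence irreducible. The curves are distinct, because $|Z(s)|\to\infty$ as $\re s\to+\infty$, so that $Z$ has no real period. The polar set of a meromorphic function is empty or has pure codimension one. Thus the polar set of $B$ is a union of some of the $\Sigma_k$.

Since $r$ is odd, $\ell_r>0$. By Lemma~\ref{basic}(iii), we have $0<Z(s)<1$ for real $s$ slightly greater than $-1$. So $\Sigma_0$ meets the open set $\{\re s>-1,\ |\zeta|<1\}$, where $B$ is holomorphic. Hence $\Sigma_0$ is not polar. Suppose that $m\ge1$ is the least index for which $\Sigma_m$ is polar. Then the right-hand side of (\ref{Beq}) is holomorphic outside $\bigcup_{k>m}\Sigma_k$. So $B$ is holomorphic at the points of $\Sigma_m$ that lie on no other curve, a contradiction. Therefore $B$ is entire.

The function $B(s,1)$ is bounded on $\re s\ge0$. If it is bounded on $\re s\ge\sigma$, then $D(s)B(s,1)$ is bounded on $\re s\ge\sigma-1$ by (\ref{Beq}), and $B(s,1)$ is bounded on $\re s\ge\sigma-1/2$ by Lemma~\ref{divide}. So it is bounded on every right half-plane. The formula
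\[
c(x)=\lim_{T\to\infty}\frac1{2T}\int_{-T}^TB(\sigma+i\xi,1)\,x^{\sigma+i\xi}\,d\xi
\]
holds for $\sigma=0$ by absolute convergence, and then for every real $\sigma$ by Cauchy's theorem. This proves (\ref{cb}) for every real $\sigma$.

{\it Step 4: the contradiction.} Since $\ell_n\ne0$, equation (\ref{crec}) at the point $x/\mu_n$ shows that
\[
|c(x)|\le C_1\max_{j<n}|c(\mu_jx/\mu_n)|
\]
for all large $x$. Starting from a large $x_0$ with $c(x_0)\ne0$, we find points $x_k\ge(\mu_{n-1}/\mu_n)^kx_0$ with $|c(x_k)|\ge C_1^{-k}|c(x_0)|$. This contradicts (\ref{cb}) when $\sigma$ is sufficiently negative. Hence $\mu$ is rigid.

Finally, the assumption with $r=3$ fails only on countably many hyperplanes in the coordinates $\log\mu_2,\ldots,\log\mu_n$. So almost every $\mu$ is rigid.
\end{proof}

\section{Concluding Remarks}\label{end}

Within the class $\mathcal C$, the characterization in~\cite{Y20} needs no information on the weights when $n=2$, and needs some for every $n\ge3$. Approximate knowledge of the weights is enough for almost all coefficients. It is not enough for geometric progressions, nor for the vectors $(1,q,q^m)$ with integer $m\ge2$, and the latter are the only exceptions when $n=3$.

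Rigidity requires some moment assumption. The Mittag-Leffler laws~\cite{P90}, with $\varphi(t)=(1+t^\alpha)^{-1}$ and $0<\alpha<1$, have infinite mean. They satisfy (\ref{LT}) with the Lagrange weights of $(\mu_1^\alpha,\ldots,\mu_n^\alpha)$, which tend to $\ell$ as $\alpha\to1$.

The word ``odd'' cannot be deleted from Theorem~\ref{T4}. Take $\mu=(1,q,q^2,\delta)$. As $\delta\to0$, the weights $\ell_1,\ell_2,\ell_3$ tend to those of $(1,q,q^2)$. So, for small $\delta$ and for $w\in H$ near $\ell$, we have $D_w(s)=Q(q^s)-|w_4|\delta^s$, where the quadratic $Q$ has two real zeros greater than $1$ and $Q(1)=1+|w_4|$. Then $Q(q^s)/Q(1)$ is a product of elementary functions, and the expansion
\[
\frac1{D_w(s)}=\sum_{k\ge0}\frac{|w_4|^k\delta^{ks}}{Q(q^s)^{k+1}},
\]
which also converges for small negative $s$, shows that Lemma~\ref{construct} applies. Thus $\mu$ is flexible for all small $\delta$, including those for which $\log\delta/\log q$ is irrational.

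Our rigidity results are local, and the proofs give no value for the radius $\varepsilon(\mu)$. We do not know whether, for $n=3$ and non-integer $\theta$, the alternating signs $w_1>0>w_2$ and $w_3>0$ already force a solution in $\mathcal C$ to be exponential. A complete list of the rigid vectors for $n\ge4$ is also left open.

\begin{thebibliography}{99}

\bibitem{AV13} Arnold, B.C.; Villase\~nor, J.A. Exponential characterizations motivated by the structure of order statistics in samples of size two. {\it Statist. Probab. Lett.} {\bf 2013}, {\it 83}, 596--601.

\bibitem{DL83} Durrett, R.; Liggett, T.M. Fixed points of the smoothing transformation. {\it Z. Wahrsch. Verw. Gebiete} {\bf 1983}, {\it 64}, 275--301.

\bibitem{H40} Hardy, G.H. {\it Ramanujan: Twelve Lectures on Subjects Suggested by His Life and Work}; Cambridge University Press: Cambridge, 1940.

\bibitem{KLR73} Kagan, A.M.; Linnik, Yu.V.; Rao, C.R. {\it Characterization Problems in Mathematical Statistics}; Wiley: New York, 1973.

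\bibitem{L01} Liu, Q. Asymptotic properties and absolute continuity of laws stable by random weighted mean. {\it Stochastic Process. Appl.} {\bf 2001}, {\it 95}, 83--107.

\bibitem{P90} Pillai, R.N. On Mittag-Leffler functions and related distributions. {\it Ann. Inst. Statist. Math.} {\bf 1990}, {\it 42}, 157--161.

\bibitem{RR25} Rastegar, R.; Roitershtein, A. On a characterization of exponential and double exponential distributions. {\it REVSTAT} {\bf 2025}, {\it 23}, 47--52.

\bibitem{R92} R\"osler, U. A fixed point theorem for distributions. {\it Stochastic Process. Appl.} {\bf 1992}, {\it 42}, 195--214.

\bibitem{Y20} Yanev, G.P. Exponential and hypoexponential distributions: some characterizations. {\it Mathematics} {\bf 2020}, {\it 8}, 2207; arXiv:2012.08498.

\bibitem{Y22} Yanev, G.P. On characterization of the exponential distribution via hypoexponential distributions. arXiv:2204.00867, {\bf 2022}.

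\end{thebibliography}

\end{document}
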